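# Stability of inclusions and convergence of descent and projection methods: a proof by nested balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For closed multifunctions between Banach spaces, Klatte and Kummer characterized calmness and the Aubin property by the applicability of a descent method and by linear convergence of an approximate projection method, uniformly for starting points near the reference point. We prove these characterizations together, by one cycle of four short implications. The steps of both methods produce nested balls in the graph, and the only tools are the triangle inequality and Cantor's intersection theorem. Every positive error tolerance is admitted in the projections. Exact projections are covered as far as they exist, and an example shows that this proviso is needed.

**Keywords.** Generalized equation, calmness, Aubin property, descent method, approximate projection, nested balls.

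## 1 Introduction

Lipschitz stability is a standard hypothesis in the convergence analysis of solution methods. Klatte and Kummer [9] showed that, for two basic methods, it is also necessary. Their setting is the inclusion

$$p\in F(x),\qquad F:X\rightrightarrows P, \tag{1.1}$$

with Banach spaces $X,P$ and a multifunction $F$ with closed graph. Their main result consists of Theorems 1 and 2 of [9], together with the one-step criterion of Corollary 1. It describes calmness and the Aubin property of $S=F^{-1}$ by the behavior of a descent scheme ALG1 and of a projection scheme PRO($\gamma$).

Characterizations of this type were extended to Hölder stability and to more general spaces in [11, 10]. Related descent criteria for regularity and error bounds are usually derived from Ekeland's principle [6], see e.g. [7, 3], or from iterations with summable step lengths, see [8].

We give a simpler proof of the result of [9]. To each point of the graph we attach one closed ball. The descent inequality says that this ball contains the next iterate, and the stability estimate says that it contains a solution. The balls are nested along the iteration. This keeps the iterates near the reference point and also yields their limit with the required error bound. Calmness and the Aubin property need no separate treatment.

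The tools are classical. Our balls are sections of the Bishop–Phelps–Brøndsted order [2], which underlies the proofs of Ekeland's principle. Such sets are also called Caristi–Kirk balls [1]. The use of nested balls for localizing covering properties goes back to the complete systems of Dmitruk, Milyutin and Osmolovskii [4], and the same inclusion order appears for formal balls in [5]. Our contribution is only the proof built from these tools.

Section 2 puts the two stability notions into a common form. Section 3 contains the algorithms, the theorem and its complete proof. In Section 4 we compare this proof with earlier ones.

## 2 Notions of stability

Throughout, $P$ and $X$ are Banach spaces, $S:P\rightrightarrows X$ has a closed graph $\operatorname{gph}S$, and $z^0=(p^0,x^0)\in\operatorname{gph}S$ is fixed. The distance in $X$ is denoted by $d$. We write $z=(p,x)$, $z'=(p',x')$, $z_k=(p_k,x_k)$, and so on.

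We also fix a set $\Pi$ of target parameters, either $\Pi=P$ or $\Pi=\{p^0\}$. An *initial point* is a pair $(z,\pi)\in\operatorname{gph}S\times\Pi$. A statement holds *for all initial points near $z^0$* if it holds whenever $d(x,x^0)$, $\|p-p^0\|$ and $\|\pi-p^0\|$ are small enough.

**Definition 1** $S$ is *stable* at $z^0$ with rank $L>0$ if, for all initial points near $z^0$,

$$\text{there is } \hat x\in S(\pi)\ \text{ with }\ d(\hat x,x)\le L\|p-\pi\|. \tag{2.1}$$

For $\Pi=P$ this is the definition of the *Aubin property* at $z^0$. For $\Pi=\{p^0\}$ it is the definition of *calmness* at $z^0$. ◇

## 3 Stability and the two algorithms

### 3.1 The iteration schemes

Given an initial point $(z,\pi)$, both methods of [9] start at $z_1=z$ and look for an element of $S(\pi)$.

**ALG1** ($0<\lambda<1$). Select $z_{k+1}\in\operatorname{gph}S$ with

$$\begin{aligned}
\text{(i)}\quad&\lambda\,d(x_{k+1},x_k)+\|p_{k+1}-\pi\|\le\|p_k-\pi\|,\\
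\text{(ii)}\quad&\|p_{k+1}-\pi\|\le(1-\lambda)\|p_k-\pi\|.
\end{aligned}\tag{3.1}$$

The method is *applicable* if such a selection is possible at every step.

**PRO($\gamma$)** ($\lambda>0$, $\gamma\ge0$). Select $z_{k+1}\in\operatorname{gph}S$ with

$$\lambda\,d(x_{k+1},x_k)+\|p_{k+1}-\pi\|\le\inf_{z'\in\operatorname{gph}S}\big[\lambda\,d(x',x_k)+\|p'-\pi\|\big]+\lambda\gamma\|p_k-\pi\|. \tag{3.2}$$

For $\gamma>0$ this is always possible (take $z_{k+1}=z_k$ if $p_k=\pi$). Linear convergence of the method is expressed, with $\theta\in(0,1)$, by

$$\lambda\,d(x_{k+1},x_k)+\|p_{k+1}-\pi\|\le\theta\|p_k-\pi\|. \tag{3.3}$$

Up to rearrangement, (3.1), (3.2) and (3.3) are formulas (3.2), (3.9) and (3.10) of [9].

### 3.2 Nested balls

Fix $\lambda>0$ and give $P\times X$ the norm $\|p\|+\lambda\|x\|$. Then $\operatorname{gph}S$ is a complete metric space. For an initial point $(z,\pi)$ put

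$$D(z)=\{z'\in\operatorname{gph}S\mid \lambda\,d(x',x)+\|p'-\pi\|\le\|p-\pi\|\}.$$

This is the part of the graph that lies in the closed ball with center $(\pi,x)$ and radius $\|p-\pi\|$. Hence

$$D(z)\text{ is closed},\qquad z\in D(z),\qquad \operatorname{diam}D(z)\le2\|p-\pi\|. \tag{3.4}$$

We recall Cantor's intersection theorem: in a complete metric space, a decreasing sequence of nonempty closed sets whose diameters tend to zero has a common point.

**Lemma 1**

(i) If $z'\in D(z)$, then $D(z')\subset D(z)$.

(ii) Let some statement hold for all initial points near $z^0$. Then, for all initial points $(z,\pi)$ near $z^0$, it holds on the whole set $D(z)\times\{\pi\}$.

(iii) If $z_{k+1}\in D(z_k)$ for all $k$ and $p_k\to\pi$, then $z_k$ converges to a point $(\pi,x_\pi)$ that belongs to every $D(z_k)$. ◇

*Proof.* (i) For $z''\in D(z')$, the triangle inequality gives

$$\lambda\,d(x'',x)+\|p''-\pi\|\le\lambda\,d(x',x)+\|p'-\pi\|\le\|p-\pi\|.$$

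(ii) By (3.4), $D(z)$ lies in any prescribed neighborhood of $z^0$ once $(z,\pi)$ is close enough to $(z^0,p^0)$.

(iii) By (i), (3.4) and Cantor's theorem, the sets $D(z_k)$ have a common point. Its distance from $z_k$ is at most $2\|p_k-\pi\|$. So it is the limit of $z_k$, and its first component is $\pi$. □

### 3.3 Stability in terms of descent and projection

**Theorem 1** (Klatte and Kummer [9]) Let $S:P\rightrightarrows X$ be a closed multifunction between Banach spaces. Every infinite sequence in $\operatorname{gph}S$ satisfying (3.1), and every one satisfying (3.3), converges to a point $(\pi,x_\pi)\in\operatorname{gph}S$ with

$$d(x_\pi,x_k)\le\lambda^{-1}\|p_k-\pi\|\qquad\text{for all }k\ge1. \tag{3.5}$$

Further, let $\gamma>0$. Both for $\Pi=P$ (Aubin property) and for $\Pi=\{p^0\}$ (calmness), the following are equivalent.

(a) $S$ is stable at $z^0$.

(b) There are $\lambda>0$ and $\theta\in(0,1)$ such that, for all initial points near $z^0$, PRO($\gamma$) generates a sequence satisfying (3.3).

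(c) There is $\lambda\in(0,1)$ such that, for all initial points near $z^0$, the first step of ALG1 is possible.

(d) There is $\lambda\in(0,1)$ such that, for all initial points near $z^0$, ALG1 is applicable.

For $\gamma=0$, (b) still implies (a), and (a) implies the estimate in (b) for all steps that exist. ◇

*Proof.* Each of (3.1) and (3.3) gives $z_{k+1}\in D(z_k)$ and $p_k\to\pi$. So Lemma 1(iii) yields the limit, and the relation $(\pi,x_\pi)\in D(z_k)$ is (3.5).

(a) ⇒ (b). Choose $\lambda>0$ with $\theta:=\lambda(L+\gamma)<1$. By Lemma 1(ii), for initial points near $z^0$, property (2.1) holds on all of $D(z_1)$. If $z_k\in D(z_1)$, insert the corresponding point $(\pi,\hat x)$ into the infimum in (3.2). This gives

$$\lambda\,d(x_{k+1},x_k)+\|p_{k+1}-\pi\|\le\lambda\,d(\hat x,x_k)+\lambda\gamma\|p_k-\pi\|\le\theta\|p_k-\pi\|.$$

In particular $z_{k+1}\in D(z_k)\subset D(z_1)$, so (3.3) holds at every step.

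(b) ⇒ (c). A step satisfying (3.3) satisfies (3.1) with $\min\{\lambda,1-\theta\}$ in place of $\lambda$.

(c) ⇒ (d). By Lemma 1(ii), for initial points near $z^0$, a step is possible from every point of $D(z_1)$. By Lemma 1(i), no step leaves $D(z_1)$.

(d) ⇒ (a). Estimate (3.5) for $k=1$ is (2.1) with $L=1/\lambda$.

Positivity of $\gamma$ was needed only for the existence of the iterates in (a) ⇒ (b). This proves the last assertion as well. □

**Remark 1**

(i) *Choice of iterates.* Statements (b) and (d) can be read as referring to some choice of the iterates or to every choice. The proof derives the stronger reading and uses only the weaker one. Hence the theorem holds for both.

(ii) *Constants.* The ranges of $\lambda$ found in [9] are preserved. Under stability with rank $L$, (b) holds for every positive $\lambda<(L+\gamma)^{-1}$. Statements (c) and (d) hold for every $\lambda\in(0,1)$ with $\lambda L\le1$, because $(\pi,\hat x)$ is then a step of ALG1.

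(iii) *Spaces.* No linear structure was used. With distances in place of norms, the proof applies to metric spaces $P$ and $X$, provided that $\operatorname{gph}S$ is complete. ◇

The following examples concern the hypotheses and are not needed for the proof.

**Example 1.** *Closedness cannot be dropped.* Let $P=X=\mathbb R$, $S(0)=\{0\}$ and $S(p)=\mathbb R$ for $p\ne0$. Then ALG1 is applicable with $\lambda=\frac12$. Indeed, if $p_k\ne\pi$, keep $x_k$ and take $p_{k+1}\neq0$ close enough to $\pi$. Otherwise keep $z_k$. Nevertheless, $S$ is not calm at $(0,0)$.

**Example 2.** *Stability does not ensure the existence of exact projections.* Let $X=c_0$, $P=\mathbb R$, $f(x)=\sum_{n\ge1}2^{-n}x(n)$ and $S=f^{-1}$. Changing only the first coordinate of $x$ shows that (2.1) holds everywhere with $L=2$. The functional $f$ has norm $1$, and $|f(v)|<\|v\|$ for $v\ne0$.

Let $p=f(x)$ and $r=|p-\pi|>0$. The first step of PRO(0) has to minimize

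$$\varphi(v)=\lambda\|v\|+|p+f(v)-\pi|,\qquad v\in X.$$

If $\lambda\ge1$, then $\varphi\ge r$, so no step satisfies (3.3). If $\lambda<1$, then $\varphi(v)>\lambda r$ for all $v$. On the other hand, there are vectors with $f(v)=\pi-p$ and norm arbitrarily close to $r$. So $\inf\varphi=\lambda r$ is not attained. Thus, for $\gamma=0$, Theorem 2 of [9] must also be read with the proviso that the iterates exist.

## 4 Interrelations with known proofs

### 4.1 The proof of Klatte and Kummer

The proof in [9] is already elementary, and it also rests on the triangle inequality and completeness. The comparison with $(\pi,\hat x)$ in (a) ⇒ (b), including the choice $\theta=\lambda(L+\gamma)$, is taken from it. The present proof saves the following arguments.

1. In [9], the consequences of stability are derived separately for ALG1 and for PRO($\gamma$). For ALG1 the argument splits again: it interpolates along the segment from $p_k$ to $\pi$ under the Aubin property, and jumps to $p^0$ under calmness. Here stability is used once. The interpolation and the distinction of cases disappear.

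2. The iterates must remain in the region where the local hypothesis holds. In [9], this is checked with explicit radii for Theorem 1, checked again for Corollary 1, and left implicit for Theorem 2. Here $D(z_1)$ is invariant under both methods, and no radii have to be chosen.

3. In [9], the step lengths are summed, the error bound is obtained by passing to the limit in these sums, and stability follows by contraposition. Here the solvability of the inclusion, the error bound and stability are all expressed by the single relation $(\pi,x_\pi)\in D(z_1)$.

### 4.2 Ekeland's principle and induction theorems

The criteria in [7, Theorem 3.1] and [3, Proposition 3.1] give implications of the type (c) ⇒ (a), even without a fixed rate of decrease such as (3.1)(ii). They rely on Ekeland's principle. Its usual proof contains the nested set argument of Lemma 1 and, in addition, a selection of almost minimizing points that forces the diameters to zero. In Theorem 1 the algorithms shrink the diameters themselves, so this selection is unnecessary. Moreover, the convergence of a given sequence of iterates, which is part of the theorem, would still need its own argument on that route.

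The induction theorem of [8, Lemma 2.1] avoids Ekeland's principle, and [8, Corollary 2.6] combines it with complete systems of balls. Among the results on regularity that we know, these are closest in spirit to our argument. They cover nonlinear regularity and use auxiliary summable sequences or gauge functions for this purpose. Theorem 1 needs no such data, because the residual $\|p_k-\pi\|$ is itself the radius of the ball.

## References

[1] P. Błaszkiewicz, H. Ćmiel, A. Linzi, P. Szewczyk: Caristi–Kirk and Oettli–Théra ball spaces and applications. arXiv:1901.03853.

[2] A. Brøndsted: On a lemma of Bishop and Phelps. Pacific J. Math. 55 (1974), 335–341.

[3] N. D. Cuong, A. Y. Kruger: Error bounds revisited. arXiv:2012.03941.

[4] A. V. Dmitruk, A. A. Milyutin, N. P. Osmolovskii: Lyusternik's theorem and the theory of extrema. Russian Math. Surveys 35:6 (1980), 11–51.

[5] A. Edalat, R. Heckmann: A computational model for metric spaces. Theoret. Comput. Sci. 193 (1998), 53–73.

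[6] I. Ekeland: On the variational principle. J. Math. Anal. Appl. 47 (1974), 324–353.

[7] A. D. Ioffe: Metric regularity. Theory and applications – a survey. arXiv:1505.07920.

[8] P. Q. Khanh, A. Y. Kruger, N. H. Thao: An induction theorem and nonlinear regularity models. arXiv:1410.3032.

[9] D. Klatte, B. Kummer: Optimization methods and stability of inclusions in Banach spaces. Math. Program. Ser. B 117 (2009), 305–330.

[10] D. Klatte, A. Kruger, B. Kummer: From convergence principles to stability and optimality conditions. J. Convex Anal. 19 (2012), 1043–1072.

[11] B. Kummer: Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle. J. Math. Anal. Appl. 358 (2009), 327–344.
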